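\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\lie}{{\mathfrak g}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dzero}{\frac{d}{dt}\Big|_{t=0}}

\begin{document}

\title{The intrinsic Cram\'er-Rao bound on Lie groups by squaring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
In 2015, Bonnabel and Barrau obtained a Cram\'er-Rao bound for a parameter
in a Lie group, with a correction term given by a double Lie bracket. Their
proof rests on the Baker-Campbell-Hausdorff formula, and a later proof rests
on the Bernoulli series for the differential of the logarithm. This note
gives a proof that needs neither. Differentiating the identity
$\log Q^2=2\log Q$ produces a functional equation from which the correction,
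with its coefficient $1/12$, is read off directly. The argument is
self-contained, applies to every Lie group, and keeps track of the
remainder, which is of order four in the estimation error.
\end{abstract}

\section{Introduction}

The Cram\'er-Rao inequality bounds the covariance of an unbiased estimator
from below by the inverse of the Fisher information. When the parameter is
not a vector, as in the attitude problem of Wahba \cite{wahba}, the error
has to be measured in a nonlinear way and the inequality acquires a
correction. Smith \cite{smith} expressed this correction through the
curvature tensor of a Riemannian manifold; see also Boumal \cite{boumal} for
submanifolds and quotients.

Bonnabel and Barrau treated $SO(3)$ in \cite{bb-so3} and general Lie groups
in \cite{bb}, using the error $\log(g\hat g^{-1})$. The statistical part of
their proof is classical. The part specific to groups is an expansion of the
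differential of the logarithm, which they take from the
Baker-Campbell-Hausdorff (BCH) formula. Exact bounds were studied afterwards
\cite{solo,labsir,khan}. The work closest to this note is that of Khan and
Chirikjian \cite{khan}. They quote the closed formula for that differential,
with its series of Bernoulli numbers, and recover the bound of \cite{bb} by
truncating at order four.

The purpose of this note is to remove the imported formula. Squaring a group
element doubles its logarithm, and we show that this fact already determines
the correction. Beyond the definition and elementary properties of the
exponential map, the only Lie theory we use is the conjugation rule
\eqref{eq:conj} below.

The device has relatives in other fields. Squaring is a standard way to
compute derivatives of the matrix exponential and logarithm numerically
\cite{kenney,almohy}, and comparing homogeneous terms after doubling a
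variable is a step in Eichler's proof of the BCH theorem \cite{eichler}. We
have not seen it used for the Cram\'er-Rao bound.

\section{The intrinsic bound on Lie groups}

\subsection{Preliminaries}

Let $G$ be a real Lie group of dimension $n$, not necessarily a matrix
group. A basis $e_1,\dots,e_n$ identifies its Lie algebra $\lie$ with
$\RR^n$. We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the
operator norm, $I$ for the $n\times n$ identity matrix, and
$\ad_x\xi=[x,\xi]$. The conjugation rule reads
\begin{equation}\label{eq:conj}
\exp(x)\exp(\xi)=\exp\big(e^{\ad_x}\xi\big)\exp(x),\qquad x,\xi\in\lie .
\end{equation}

Fix an open neighborhood $V$ of $0$ in $\lie$ on which $\exp$ is a
diffeomorphism onto its image, and let $\log:\exp(V)\to V$ be the inverse.
The principal logarithm is an example. For $x\in V$, let $L(x)$ be the
differential at the identity of $h\mapsto\log(h\exp(x))$, so that
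\[
L(x)\xi=\dzero\log\big(\exp(t\xi)\exp(x)\big).
\]
The matrix $L(x)$ depends smoothly on $x$, and $L(0)=I$.

Let $p(X|g)$, $g\in G$, be a family of probability densities, differentiable
in $g$. Fix the true parameter $g$ and write $\EE$ for the expectation under
$p(\cdot|g)$. The score $s\in\RR^n$ and the information matrix $J$ are
defined by
\[
s^T\xi=\dzero\ln p\big(X|\exp(t\xi)g\big),\qquad J=\EE(ss^T).
\]
The error of an estimator $\hat g=\hat g(X)$ and its covariance are
\[
\varepsilon=\log(g\hat g^{-1}),\qquad P=\EE(\varepsilon\varepsilon^T).
\]
We make the two assumptions under which \cite{bb} works.
\begin{description}
\item[Unbiasedness.] Whatever the value of the parameter, the error is
almost surely defined and has mean zero. Thus $\EE\varepsilon=0$ and, for all
$\xi$ and $t$,
\begin{equation}\label{eq:unbiased}
\int\log\big(\exp(t\xi)\,g\,\hat g(X)^{-1}\big)\;
p\big(X|\exp(t\xi)g\big)\,dX=0 .
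\end{equation}
\item[Regularity.] The expectations $P$, $J$ and $\EE L(\varepsilon)$ exist,
$J$ is invertible, and \eqref{eq:unbiased} may be differentiated under the
integral sign at $t=0$.
\end{description}
As for the Euclidean bound, regularity is a real hypothesis. Here it can
fail if probability mass crosses the boundary of $\exp(V)$ as $t$ varies.

\subsection{Main result}

Following \cite{bb}, let $H(x,y,z)=[x,[y,z]]$, and let $P.H$ be the
contraction of $P$ with the first two arguments of $H$:
\[
(P.H)\,\xi=\sum_{i,j}P^{ij}\,[e_i,[e_j,\xi]],
\qquad\text{that is,}\qquad
P.H=\EE\big(\ad_\varepsilon^2\big).
\]

\begin{theorem}\label{thm:main}
There is a continuous map $\rho:V\to\RR^{n\times n}$, independent of the
model and of the estimator, with $\rho(x)=O(|x|^4)$ as $x\to0$, such that
every regular unbiased estimator satisfies
\begin{equation}\label{eq:main}
\boxed{\,P\succeq\Big(I+\frac1{12}P.H+R\Big)\,J^{-1}
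\Big(I+\frac1{12}P.H+R\Big)^T,\qquad R=\EE\rho(\varepsilon).\,}
\end{equation}
In particular, for each compact set $K\subset V$ there is a constant $C_K$,
also independent of the model and of the estimator, such that
\begin{equation}\label{eq:remainder}
\norm{R}\le C_K\,\EE\big(|\varepsilon|^4\,\mathbf 1_{\varepsilon\in K}\big)
+\EE\big(\norm{\rho(\varepsilon)}\,\mathbf 1_{\varepsilon\notin K}\big).
\end{equation}
\end{theorem}

The main result of \cite{bb} is \eqref{eq:main} with $R$ neglected as a term
of order $\EE|\varepsilon|^3$. Since $K$ is bounded, the first term of
\eqref{eq:remainder} is $O(\EE|\varepsilon|^3)$. The second is the
contribution of large errors, which \cite{bb} discards by assuming a
sufficiently peaked density. It vanishes when the error stays in $K$, and
then $\norm R\le C_K\EE|\varepsilon|^4$. So Theorem~\ref{thm:main} contains
that result. Inequality \eqref{eq:main} does not depend on the basis, because
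a change of coordinates $\varepsilon\mapsto T\varepsilon$ multiplies both
sides by $T$ on the left and by $T^T$ on the right.

For small errors the remainder can also be moved outside the product.

\begin{corollary}\label{cor:additive}
Put $A=I+\frac1{12}P.H$. If $\norm{A-I}\le\frac14$ and $\norm R\le\frac14$,
then
\[
P\succeq AJ^{-1}A^T-5\,\norm R\,\norm P\,I .
\]
\end{corollary}

\subsection{Proof of the result}

\paragraph{Squaring.}
Take $x$ near $0$, and put $a=\ad_x$ and $Q_t=\exp(t\xi)\exp(x)$. For small
$t$ we have $2\log Q_t=\log Q_t^2$, while \eqref{eq:conj} gives
\[
Q_t^2=\exp(t\xi)\exp(te^{a}\xi)\,\exp(2x).
\]
The product of the first two factors leaves the identity with velocity
$(I+e^a)\xi$. Differentiating at $t=0$ therefore yields
\begin{equation}\label{eq:double}
\boxed{\,2L(x)=L(2x)\,(I+e^{a}).\,}
\end{equation}
Write the Taylor expansion $L(x)=I+L_1+L_2+L_3+O(|x|^4)$, with $L_k$
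homogeneous of degree $k$ in $x$. Replacing $x$ by $2x$ multiplies $L_k$ by
$2^k$, so the terms of degrees one, two and three in \eqref{eq:double} are
\begin{align*}
2L_1&=4L_1+a, &&\text{hence } L_1=-\tfrac12a,\\
2L_2&=8L_2+2L_1a+\tfrac12a^2, &&\text{hence } L_2=\tfrac1{12}a^2,\\
2L_3&=16L_3+4L_2a+L_1a^2+\tfrac16a^3, &&\text{hence } L_3=0 .
\end{align*}
The continuous map $\rho(x)=L(x)-I+\frac12\ad_x-\frac1{12}\ad_x^2$ on $V$ is
thus $O(|x|^4)$ at $0$. Consequently $\norm{\rho(x)}/|x|^4$ is bounded on
$K\setminus\{0\}$, which gives \eqref{eq:remainder}. Since
$\EE\varepsilon=0$,
\[
M:=\EE L(\varepsilon)=I+\tfrac1{12}P.H+R .
\]

\paragraph{The covariance inequality.}
Differentiating \eqref{eq:unbiased} at $t=0$ gives
$M\xi+\EE(\varepsilon s^T)\xi=0$ for all $\xi$, so
$\EE(\varepsilon s^T)=-M$. Therefore
\[
0\preceq\EE\Big[(\varepsilon+MJ^{-1}s)(\varepsilon+MJ^{-1}s)^T\Big]
=P-MJ^{-1}M^T,
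\]
which is \eqref{eq:main}. Theorem~\ref{thm:main} is proved.\qed

\paragraph{Proof of the corollary.}
We have $\norm{M-I}\le\frac12$, so $B=RM^{-1}$ satisfies
$\norm B\le2\norm R\le\frac12$. Since $A=(I-B)M$, the theorem gives
$AJ^{-1}A^T\preceq(I-B)P(I-B)^T$. The last matrix differs from $P$ by at most
$(2\norm B+\norm B^2)\norm P\le5\norm R\norm P$ in norm.\qed

\begin{remark}\label{rem:exact}
Although the proof does not need it, \eqref{eq:double} also gives the exact
form of the bound. Let $F(z)=(e^z-1)/z$, an entire function with
$F(2z)=\frac12(1+e^z)F(z)$, and set $N(x)=L(x)F(\ad_x)$. The derivation of
\eqref{eq:double} is valid whenever $x$ and $2x$ lie in $V$, and it shows
that $N(2x)=N(x)$. If $V$ is star-shaped about $0$, then
$N(x)=N(2^{-k}x)\to N(0)=I$ for every $x\in V$. Hence $L(x)=F(\ad_x)^{-1}$
and $M=\EE\big(F(\ad_\varepsilon)^{-1}\big)$. This is the matrix that appears
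in the unbiased case of \cite[Theorem~1]{khan}.
\end{remark}

\section{Links with the Riemannian bound and with earlier proofs}

For a bi-invariant metric, Theorem~\ref{thm:main} gives back Smith's bound,
as observed in \cite{bb}. We recall why. In an orthonormal basis each $\ad_x$
is skew-symmetric, and the curvature tensor $\mathcal R$ satisfies
$\langle\mathcal R(x,\xi)\xi,x\rangle=\frac14|[x,\xi]|^2$ \cite{milnor}. For
small errors, the Riemannian logarithm of $\hat g$ at $g$ is $-\varepsilon$
after right translation. To leading order, Smith's curvature matrix $R_m(P)$
is the symmetric matrix with quadratic form
\[
\EE\big\langle\mathcal R(\varepsilon,\xi)\xi,\varepsilon\big\rangle
=\tfrac14\,\EE\big|[\varepsilon,\xi]\big|^2
=-\tfrac14\,\xi^T(P.H)\,\xi .
\]
Thus $A=I-\frac13R_m(P)$, and the terms of $AJ^{-1}A^T$ of degree at most one
in $P$ are
\[
J^{-1}-\tfrac13\big(R_m(P)J^{-1}+J^{-1}R_m(P)\big),
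\]
in agreement with \cite{smith}.

\subsection{Differences}

The covariance inequality in our proof is the classical one \cite{lehmann},
and it plays the role that the Cauchy-Schwarz inequality plays in
\cite{bb,bb-so3,khan}. The expansion of $L$ is classical too, and the absence
of a cubic term in the bound is already noted in \cite[Corollary~1]{khan}.

What changes is the work needed to reach that expansion. In \cite{bb,bb-so3}
it is extracted from the BCH series, which describes the whole group law near
the identity. In \cite[Lemma~4]{khan} it is quoted as the formula for the
differential of the logarithm, whose usual proof first computes the
differential of the exponential by an integral formula or a rearrangement of
series, and then inverts it. Here these results, together with their proofs,
are replaced by one application of the chain rule and three linear equations.
The cubic equation serves only to improve the remainder, and the statement of
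\cite{bb} needs just the first two. This comparison concerns
\cite{bb,bb-so3,khan}; we have not examined the proofs in \cite{solo,labsir}.

\section{Conclusion}

The bound of Bonnabel and Barrau follows from two identities, each
differentiated once. Unbiasedness gives the covariance between the error and
the score, and $\log Q^2=2\log Q$ gives its expansion in the error. The
resulting inequality holds on any Lie group, with a remainder that is bounded
by the fourth moment of the error when the error stays in a compact subset of
$V$.

On a symmetric space, the doubling of a geodesic is a point reflection. It
would be interesting to see whether this gives an equally short proof of the
corresponding bounds of \cite{smith,khan}.

\begin{thebibliography}{10}

\bibitem{almohy}
A.H. Al-Mohy, N.J. Higham, and S.D. Relton.
\newblock Computing the {F}r\'echet derivative of the matrix logarithm and
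estimating the condition number.
\newblock {\em SIAM J. Sci. Comput.}, 35(4):C394--C410, 2013.

\bibitem{bb}
S.~Bonnabel and A.~Barrau.
\newblock An intrinsic {C}ram\'er-{R}ao bound on {L}ie groups.
\newblock arXiv:1506.05662, 2015.

\bibitem{bb-so3}
S.~Bonnabel and A.~Barrau.
\newblock An intrinsic {C}ram\'er-{R}ao bound on {SO}(3) for (dynamic)
attitude filtering.
\newblock arXiv:1503.04701, 2015.

\bibitem{boumal}
N.~Boumal.
\newblock On intrinsic {C}ram\'er-{R}ao bounds for {R}iemannian submanifolds
and quotient manifolds.
\newblock {\em IEEE Trans. Signal Process.}, 61(7):1809--1821, 2013.

\bibitem{eichler}
M.~Eichler.
\newblock A new proof of the {B}aker-{C}ampbell-{H}ausdorff formula.
\newblock {\em J. Math. Soc. Japan}, 20:23--25, 1968.

\bibitem{kenney}
C.~Kenney and A.J. Laub.
\newblock Condition estimates for matrix functions.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 10(2):191--209, 1989.

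\bibitem{khan}
S.~Khan and G.S. Chirikjian.
\newblock Parameter estimation on homogeneous spaces.
\newblock arXiv:2411.00258, 2024.

\bibitem{labsir}
S.~Labsir, A.~Renaux, J.~Vil\`a-Valls, and \'E. Chaumette.
\newblock Barankin, {M}c{A}ulay-{S}eidman and {C}ram\'er-{R}ao bounds on
matrix {L}ie groups.
\newblock {\em Automatica}, 156, 2023.

\bibitem{lehmann}
E.L. Lehmann and G.~Casella.
\newblock {\em Theory of Point Estimation}.
\newblock Springer, second edition, 1998.

\bibitem{milnor}
J.~Milnor.
\newblock Curvatures of left invariant metrics on {L}ie groups.
\newblock {\em Adv. Math.}, 21(3):293--329, 1976.

\bibitem{smith}
S.T. Smith.
\newblock Covariance, subspace, and intrinsic {C}ram\'er-{R}ao bounds.
\newblock {\em IEEE Trans. Signal Process.}, 53(5):1610--1630, 2005.

\bibitem{solo}
V.~Solo and G.S. Chirikjian.
\newblock On the {C}ramer-{R}ao bound in {R}iemannian manifolds with
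application to {SO}(3).
\newblock In {\em IEEE Conference on Decision and Control}, 2020.

\bibitem{wahba}
G.~Wahba.
\newblock A least squares estimate of satellite attitude.
\newblock {\em SIAM Review}, 7(3):409, 1965.

\end{thebibliography}
\end{document}
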